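\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ep}{\varepsilon}
\newcommand{\sA}{\mathscr A}
\newcommand{\sC}{\mathscr C}
\newcommand{\sT}{\mathscr T}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathrm R}

\begin{document}

\title[Strong representation without separability]{An exact criterion for strong representation without separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu_n$ be probability measures on spaces $S_n$, and let $\varphi_n$ be measurable mappings from $S_n$ into a metric space $S_0$. For separable metric spaces, Bai and Hu showed that $\mu_n\varphi_n^{-1}\stackrel{w}{\to}\mu_0$ yields random elements $X_n\sim\mu_n$ with $\varphi_n(X_n)\to X_0$ almost surely. We give a necessary and sufficient condition for this conclusion that needs no separability. We assume either that $S_0$ carries its Borel $\sigma$-field, or that the metric is jointly measurable and $\mu_1,\mu_2,\dots$ are perfect. The condition is Prokhorov's inequality with a relative error, outside a set of small measure. In the perfect case and in the separable Borel case, it also determines exactly which almost sure rates can be attained. For Borel $\sigma$-fields, and for measurable metrics on standard Borel spaces, we characterize the limits $\mu_0$ for which weak convergence suffices. We also show that perfectness cannot be dropped.
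\end{abstract}

\maketitle

\section{Introduction and main result}

Skorokhod \cite{Sk} proved that weakly convergent laws on a Polish space are the laws of an almost surely (a.s.) convergent sequence. Dudley \cite{D68} dispensed with completeness, and Wichura \cite{Wi} required only the limit law to be separable. Bai and Hu \cite{BH}, following earlier work of Bai, Liang and Vervaat, let the space vary with $n$. Their theorem concerns Borel laws $\mu_n$ on separable metric spaces $S_n$ and measurable mappings $\varphi_n:S_n\to S_0$ with $\mu_n\varphi_n^{-1}\stackrel{w}{\to}\mu_0$. It provides $X_n\sim\mu_n$ such that $\varphi_n(X_n)\to X_0$ a.s. By a theorem of Dudley \cite{D85}, the $S_n$ with $n\ge1$ may be arbitrary probability spaces, as long as $\mu_0$ is separable.

Separability of the limit fails in natural examples, such as a Poisson process under the uniform distance. Berti, Pratelli and Rigo \cite{B10,B11,B13,B15} studied this situation for convergence \emph{in probability}. In \cite{B13} they consider one space with a countably generated $\sigma$-field, a jointly measurable metric and perfect $\mu_1,\mu_2,\dots$. They show that a representation converging in probability exists exactly when the bounded Lipschitz distance tends to zero. For almost sure convergence to a non-separable limit, the criteria known to us concern special structures. Thorisson \cite{Th} and Sethuraman \cite{Se} treated the discrete metric, and Pratelli and Rigo \cite{PR} treated a constraint $g(X_n)=g(X_0)$. Here we find the criterion for a general metric.

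Throughout, $(S_n,\sA_n,\mu_n)$, $n\ge0$, are probability spaces, $\varrho$ is a metric on $S_0$, and $\varphi_n:S_n\to S_0$, $n\ge1$, are measurable. We work under one of two hypotheses.
\begin{itemize}
\item[(B)] $\sA_0$ is the Borel $\sigma$-field of $\varrho$.
\item[(P)] $\varrho$ is $\sA_0\otimes\sA_0$-measurable, and $\mu_n$ is perfect for each $n\ge1$.
\end{itemize}
Recall that $\mu$ is \emph{perfect} if the range of every real measurable function $\xi$ contains a Borel set of full $\mu\xi^{-1}$-measure. Every law on a standard Borel space is perfect. Hypothesis (B) imposes nothing on $S_1,S_2,\dots$.

For $A,E\subset S_0$ and $r>0$ put
$$
A^r=\{x:\varrho(x,A)<r\},\qquad \nu_n(E)=\mu_n^*(\varphi_n^{-1}E),
$$
where the star denotes outer measure. Thus $\nu_n=\mu_n\varphi_n^{-1}$ on $\sA_0$. A \emph{coupling} is a sequence $X_n\sim\mu_n$, $n\ge0$, on one probability space. We write
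$$
D_n=\varrho(\varphi_n(X_n),X_0),
$$
and call the coupling a \emph{strong representation} if $D_n\to0$ a.s. Here ``a.s.''\ means outside a measurable null set.

Given positive numbers $r_n$, we say that \emph{condition $\cR(r_n)$} holds if for every $\ep>0$ there are an integer $m$ and a set $B\in\sA_0$ with $\mu_0(B)>1-\ep$ such that
\begin{equation}\label{R}
\nu_n(A^{r_n})\ge(1-\ep)\mu_0(A)\quad\text{for all $n\ge m$ and all measurable $A\subset B$.}
\end{equation}
We write $\cR(r)$ when $r_n\equiv r$. The main result is the following.

\begin{theorem}\label{th1}
{\rm(i)} Assume {\rm(B)} or {\rm(P)}. A strong representation exists if and only if $\cR(r)$ holds for every $r>0$.

{\rm(ii)} Assume {\rm(P)}, or assume {\rm(B)} with $S_0$ separable. Let $r_n$ be any positive numbers. There is a coupling such that a.s.\ $D_n<r_n$ for all large $n$ if and only if $\cR(r_n)$ holds.
\end{theorem}

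Convergence in the Prokhorov metric asks for $\nu_n(A^r)\ge\mu_0(A)-\ep$. Condition \eqref{R} replaces this absolute error by a relative one, after removing a small set that does not depend on $n$.

Theorem \ref{th1} lets us determine when weak convergence alone is enough. Call $A\in\sA_0$ an \emph{$\ep$-cluster} if $\inf\{\varrho(x,y):x\in A',y\in A''\}\le\ep$ for all measurable $A',A''\subset A$ of positive $\mu_0$-measure. Call $\mu_0$ \emph{almost separable} if, for each $\ep>0$, countably many $\ep$-clusters cover $S_0$ up to a null set. We write $\nu_n\stackrel{w}{\to}\mu_0$ if $\int f\,d\nu_n\to\int f\,d\mu_0$ for every bounded, Lipschitz, universally measurable $f$. Under (B) this is ordinary weak convergence.

\begin{theorem}\label{th2}
Assume {\rm(B)}, or assume {\rm(P)} with $(S_0,\sA_0)$ standard Borel.

{\rm(i)} If $\mu_0$ is almost separable and $\nu_n\stackrel{w}{\to}\mu_0$, then a strong representation exists.

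{\rm(ii)} If $\mu_0$ is not almost separable, then some sequence of laws on $(S_0,\sA_0)$ converges to $\mu_0$ in total variation and has no strong representation (with $S_n=S_0$ and $\varphi_n$ the identity).
\end{theorem}

\begin{corollary}\label{cor}
The theorem of Bai and Hu holds for all metric spaces, separable or not, if and only if Lebesgue measure has no countably additive extension to all subsets of $[0,1]$. In particular, it holds for all metric spaces under the continuum hypothesis.
\end{corollary}

\begin{remark}
A measurable set of diameter at most $\ep$ is an $\ep$-cluster. So separable laws are almost separable, and Theorem \ref{th2}(i) contains the theorem of \cite{BH}. An almost separable law need not be separable. Take Lebesgue measure on the usual Borel sets of $[0,1]$, with $\varrho(x,y)=|x-y|+1_{\{x-y\notin\mathbb Q\}}$. Every $\varrho$-separable set is countable. But intervals of length $\ep$ are $\ep$-clusters, since the difference set of two sets of positive measure contains an interval.
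\end{remark}

\begin{remark}
Under (B), a non-separable $\mu_0$ can exist only if there is a real-valued measurable cardinal \cite{MS}. The failure of the representation theorem for such limits goes back to \cite{B10}. What Corollary \ref{cor} adds is that two-valued measurable cardinals cause no failure. No set-theoretic issue arises under (P), and Theorem \ref{th1}(ii) sharpens \cite{BH} already for $S_0=\R^k$. We do not claim Theorem \ref{th1}(ii) under (B) alone.
\end{remark}

Section 2 proves these results and two complements on convergence in probability. The lemmas it uses are proved in Section 3. Section 4 gives applications.

\section{Proof of Theorem \ref{th1}}

For each $n$ we move most of $\mu_0$ a short distance into $\mu_n$, in the manner of Strassen \cite{St}. One uniform variable then decides, for all $n$ at once, whether the move is used. This device is familiar from \cite{D68,Wi,Th}. Regular conditional distributions on $S_n$ need not exist, so we use the following substitute. A kernel is always finite and measurable in its first argument.

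\begin{definition}\label{def}
Let $n\ge1$ and $r>0$, and let $p:S_0\to[0,1]$ be measurable. An \emph{$(n,r,p)$-transport} is a family of measurable functions $k_C\ge0$ on $S_0$, indexed by $C\in\sA_n$, with the following properties.
\begin{itemize}
\item[(a)] $k_{S_n}=p$ $\mu_0$-a.e., and $\int k_C\,d\mu_0\le\mu_n(C)$ for all $C\in\sA_n$.
\item[(b)] For every countably generated $\sigma$-field $\sC\subset\sA_n$ there is a kernel $K$ from $(S_0,\sA_0)$ to $(S_n,\sC)$ with $K(\cdot,C)=k_C$ $\mu_0$-a.e.\ for each $C\in\sC$. Moreover, for $\mu_0$-a.e.\ $x$, the measure $K(x,\cdot)$ vanishes on every $C\in\sC$ disjoint from $\{y:\varrho(x,\varphi_n(y))<r\}$.
\end{itemize}
\end{definition}

Transports will be obtained from inequalities of the form
\begin{equation}\label{Hall}
\int_Aq\,d\mu_0\le\nu_n(A^r)+\eta\qquad\text{for all }A\in\sA_0,
\end{equation}
where $q:S_0\to[0,1]$ is measurable and $\eta>0$.

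\begin{proof}[Proof of Theorem \ref{th1}]
We begin with necessity. Suppose that in some coupling a.s.\ $D_n<r_n$ for all large $n$. A strong representation has this property with $r_n\equiv r$ for every $r>0$, so it suffices to derive $\cR(r_n)$.

The sets $E_m=\{D_n<r_n\text{ for all }n\ge m\}$ increase, and outer measure is continuous from below. So we may choose $m$ with $P^*(E_m)>1-\ep^2$. Let $E$ be a measurable envelope of $E_m$. Write $P(E\mid X_0)=g(X_0)$ and put $B=\{g\ge1-\ep\}$. Markov's inequality gives $\mu_0(B)>1-\ep$.

Let $n\ge m$, let $A\subset B$ be measurable, and let $C\in\sA_n$ contain $\varphi_n^{-1}(A^{r_n})$. The event $\{X_0\in A,\,X_n\notin C\}$ misses $E_m$, so it meets $E$ in a null set. Hence
$$
\mu_n(C)\ge P(E\cap\{X_0\in A\})=\int_Ag\,d\mu_0\ge(1-\ep)\mu_0(A).
$$
Taking the infimum over $C$ gives \eqref{R}.

Next we prove sufficiency in (i). For $k\ge1$, let $\delta_k$ and $F^{(k)}$ be given by Lemma \ref{lem5} with $\ep=2^{-k}$. Let $m_k$ and $B_k$ be given by $\cR(\delta_k)$ with the same $\ep$, where we may assume $m_1<m_2<\cdots$. Put
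$$
q_k=(1-2^{-k})1_{B_k\cap F^{(k)}}.
$$
By the Borel--Cantelli lemma, $q_k\to1$ $\mu_0$-a.e.

For $n\ge m_1$ define $k(n)$ by $m_{k(n)}\le n<m_{k(n)+1}$. Then \eqref{Hall} holds with $q=q_{k(n)}$, $r=\delta_{k(n)}$ and $\eta=2^{-n}$. Lemma \ref{lem5} provides an $(n,2^{1-k(n)},p_n)$-transport with
$$
p_n\le q_{k(n)},\qquad\int(q_{k(n)}-p_n)\,d\mu_0\le2^{1-n}.
$$
These bounds are summable, so $p_n\to1$ $\mu_0$-a.e. For $n<m_1$ use the zero transport.

Lemma \ref{lem1} now gives a coupling and a variable $U$ with values in $(0,1)$ such that, for $n\ge m_1$, $D_n<2^{1-k(n)}$ whenever $U<p_n(X_0)$. Almost surely $U<p_n(X_0)$ for all large $n$. Therefore $D_n\to0$ a.s.

For sufficiency in (ii), take $F^{(k)}=S_0$ and take $m_k,B_k$ from $\cR(r_n)$. Lemma \ref{lem2}, used in place of Lemma \ref{lem5}, gives $(n,r_n,p_n)$-transports with the same bounds on $p_n$. Lemma \ref{lem1} then gives a coupling in which a.s.\ $D_n<r_n$ for all large $n$.
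\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
For $A\in\sA_0$, the set $A^r$ is open under (B), and it is the projection of a Borel set in the standard Borel case. So $A^r$ and $\varrho(\cdot,A)$ are universally measurable. We use completed measures without further comment.

(i) We verify $\cR(r)$ for $0<r\le1$. Given $\ep\in(0,1)$, choose disjoint $r/2$-clusters $B_1,\dots,B_l$ of positive measure whose union $B$ has $\mu_0(B)>1-\ep$. Put $\lambda=\mu_0+\sum_n2^{-n}\nu_n$.

Fix $j$, and consider the functions $f_A=1\wedge\varrho(\cdot,A)$, where $A\subset B_j$ is measurable and $\mu_0(A)>0$. Each satisfies $f_A\le r/2$ $\mu_0$-a.e.\ on $B_j$. Otherwise $B_j$ would contain a set of positive measure at distance greater than $r/2$ from $A$. The $\lambda$-essential supremum of this family is the pointwise supremum $h_j$ of a countable subfamily. Thus $h_j$ is $1$-Lipschitz and universally measurable, $h_j\le r/2$ $\mu_0$-a.e.\ on $B_j$, and $f_A\le h_j$ $\lambda$-a.e.\ for every such $A$.

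For nonempty $J\subset\{1,\dots,l\}$ put $h_J=\min_{j\in J}h_j$ and $B_J=\bigcup_{j\in J}B_j$. Weak convergence, applied to $1\wedge(2-2h_J/r)^+$, gives
$$
\liminf_n\nu_n(h_J<r)\ge\mu_0(B_J)>0.
$$
There are finitely many $J$. Hence, for some $m$, we have $\nu_n(h_J<r)\ge(1-\ep)\mu_0(B_J)$ for all $J$ and all $n\ge m$.

Now let $A\subset B$ have positive measure, and take $J=\{j:\mu_0(A\cap B_j)>0\}$. For $j\in J$ we have $1\wedge\varrho(\cdot,A)\le f_{A\cap B_j}\le h_j$ $\lambda$-a.e. So $\{h_J<r\}\subset A^r$ up to a $\lambda$-null set. Since $\mu_0(A)\le\mu_0(B_J)$, inequality \eqref{R} follows, and Theorem \ref{th1} applies.

(ii) For some $\ep>0$, no countable union of $2\ep$-clusters has full measure. Let $W$ be the complement of such a union of maximal measure. Then $\mu_0(W)>0$, and every $A\subset W$ of positive measure contains two sets of positive measure at distance greater than $2\ep$. Their $\ep$-neighbourhoods are disjoint subsets of $A^\ep$, so one of these neighbourhoods has measure at most $\mu_0(A^\ep)/2$. By iteration, $A$ contains sets of positive measure whose $\ep$-neighbourhoods have arbitrarily small measure.

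By exhaustion, for each $k\ge2$ countably many measurable sets $A$ with $\mu_0(A^\ep)<1/k$ cover almost all of $W$. Keep finitely many of them, with union of measure at least $\mu_0(W)/2$. List the sets kept for $k=2,3,\dots$ in one sequence $A_1,A_2,\dots$. Then
$$
\mu_0(A_n^\ep)\to0,\qquad\mu_0(\limsup_nA_n)\ge\mu_0(W)/2.
$$
The laws $\mu_0(\,\cdot\mid S_0\setminus A_n^\ep)$ converge to $\mu_0$ in total variation. In any coupling of them with $\mu_0$, we have $D_n\ge\ep$ a.s.\ on $\{X_0\in A_n\}$. With positive probability this happens infinitely often.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
An extension of Lebesgue measure to all subsets is a Borel law for the discrete metric on $[0,1]$. Every set of positive measure splits into two such sets, which are at distance $1$. So this law is not almost separable, and Theorem \ref{th2}(ii) gives a counterexample.

Suppose that there is no extension. Then every finite measure defined on all subsets of a set $I$ is purely atomic. Indeed, a nonzero atomless part, once normalized, would carry a uniformly distributed function $I\to[0,1]$, whose image measure would be an extension.

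Let $\mu_0$ be any Borel law. Take the sets $F_i$ of Lemma \ref{lem3} and put $\alpha(J)=\mu_0(F_J)$ for $J\subset I$. If $J$ is an atom of $\alpha$, then $F_J$ is an $\ep$-cluster. To see this, note that a subset of $F_J$ of positive measure meets $F_i$ for $\alpha$-almost all $i\in J$, so any two such subsets meet a common $F_i$. Hence countably many $\ep$-clusters cover a set of measure greater than $1-\ep$. An $\ep'$-cluster with $\ep'<\ep$ is also an $\ep$-cluster, so $\mu_0$ is almost separable. Now apply Theorem \ref{th2}(i). Finally, the continuum hypothesis excludes an extension \cite{BK}.
\end{proof}

The same method shows that, for Borel laws, the theorem of \cite{B13} needs neither perfectness, nor countable generation, nor joint measurability of the metric.

\begin{theorem}\label{th3}
Assume {\rm(B)}. Let $b_n=\sup_f|\int f\,d\nu_n-\int f\,d\mu_0|$, the supremum being over all $1$-Lipschitz $f:S_0\to[0,1]$. There is a coupling with $D_n\to0$ in outer probability if and only if $b_n\to0$.
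\end{theorem}

\begin{proof}
In any coupling $b_n\le\ep+P^*(D_n>\ep)$, which gives necessity. Conversely, let $\delta_k,F^{(k)}$ be as in the proof of Theorem \ref{th1}. The test function $(\delta_k-\varrho(\cdot,A))^+$ shows that $\mu_0(A)\le\nu_n(A^{\delta_k})+b_n/\delta_k$. Choose $m_1<m_2<\cdots$ with $b_n/\delta_k\le2^{-k}$ for $n\ge m_k$. For $m_k\le n<m_{k+1}$, apply Lemma \ref{lem5} with $q=1_{F^{(k)}}$ and $\eta=2^{-k}$. The coupling of Lemma \ref{lem1} then satisfies $P^*(D_n\ge2^{1-k})\le1-\int p_n\,d\mu_0\le3\cdot2^{-k}$.
\end{proof}

For general $\sigma$-fields, perfectness cannot be removed from Theorem \ref{th1} or from the theorem of \cite{B13}. The example below uses the classical obstruction to gluing, namely two disjoint sets of full outer measure. Compare \cite{B15}, where a representation is obtained by allowing the underlying probability to be finitely additive.

\begin{theorem}\label{th4}
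There are a space $S$ with a countably generated $\sigma$-field, a jointly measurable metric $\varrho$, and laws $\mu_n$ on $S$ with the following properties, where $\varphi_n$ is the identity. For each $n\ge1$, the two laws $\mu_0,\mu_n$ can be coupled at distance $1/n$. Consequently $\cR(r)$ holds for all $r>0$, and the bounded Lipschitz distance tends to zero. Yet no coupling of the whole sequence converges in probability.
\end{theorem}

\begin{proof}
Let $H\subset[0,1]$ have inner Lebesgue measure $0$ and outer measure $1$. Put $H_0=[0,1]$, $H_n=H$ for odd $n$, and $H_n=[0,1]\setminus H$ for even $n\ge2$. Put $a_0=0$ and $a_n=1/n$. Give $S=\bigcup_nH_n\times\{a_n\}$ the trace of the Borel $\sigma$-field of the plane and the metric
$$
\varrho((s,a),(t,b))=|a-b|+1_{\{s\ne t\}}.
$$
Let $\mu_n$ be the trace of Lebesgue measure on $H_n\times\{a_n\}$. If $(s,a_n)\sim\mu_n$, then $(s,0)\sim\mu_0$, and these points are at distance $1/n$.

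In a coupling of the whole sequence, $X_n\in H_n\times\{a_n\}$ a.s. If $D_n<1$ and $D_{n+1}<1$, then $X_n$ and $X_{n+1}$ have the same first coordinate. Since $H_n\cap H_{n+1}=\emptyset$ for $n\ge1$, we get $P(D_n\ge1)+P(D_{n+1}\ge1)\ge1$.
\end{proof}

\section{Some lemmas}

We use two standard facts repeatedly. A countably generated $\sigma$-field is generated by one real function. Also, a probability $P$ induces a probability on the trace $\sigma$-field of any set $\Omega$ of outer measure one, by $E\cap\Omega\mapsto P(E)$.

\begin{lemma}\label{lem1}
Suppose that an $(n,r_n,p_n)$-transport exists for each $n\ge1$. Then there is a coupling, together with a uniform variable $U$ with values in $(0,1)$ and independent of $X_0$, such that $D_n<r_n$ whenever $U<p_n(X_0)$.
\end{lemma}

\begin{proof}
Denote the transports by $(k_{n,C})$. The set function $\sigma_n(C)=\int k_{n,C}\,d\mu_0$ is a measure, because countable additivity can be checked within a countably generated $\sigma$-field. It satisfies $\sigma_n\le\mu_n$ and has mass $\int p_n\,d\mu_0$. So there is a probability $\theta_n$ on $\sA_n$ with
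\begin{equation}\label{split}
\mu_n=\sigma_n+\Big(1-\int p_n\,d\mu_0\Big)\theta_n.
\end{equation}
Let $T=S_0\times(0,1)\times\prod_{n\ge1}S_n$, with product $\sigma$-field $\sT$, and put
$$
\Omega=\{(x,u,y_1,y_2,\dots):\varrho(x,\varphi_n(y_n))<r_n\text{ for all $n$ with }u<p_n(x)\}.
$$

Let $\sC=(\sC_n)$ be a sequence of countably generated $\sigma$-fields $\sC_n\subset\sA_n$, with kernels $K_n$ as in Definition \ref{def}. Let $\sT_\sC$ be the product $\sigma$-field in which $\sC_n$ replaces $\sA_n$ for $n\ge1$. Define probability kernels on $\sC_n$ by
$$
Q_n(x,u,\cdot)=\begin{cases}K_n(x,\cdot)/K_n(x,S_n),&u<K_n(x,S_n),\\ \theta_n,&\text{otherwise.}\end{cases}
$$
Let $P_\sC$ be the probability $\mu_0(dx)\,du\,\bigotimes_nQ_n(x,u,dy_n)$ on $\sT_\sC$. Its value on a finite-dimensional rectangle is determined by the functions $k_{n,C}$. Hence $P_{\sC'}$ extends $P_\sC$ whenever $\sC_n\subset\sC_n'$ for all $n$. Every countable subfamily of $\sT$ lies in a single $\sT_\sC$. So the $P_\sC$ define a countably additive probability $P$ on $\sT$. Its first two coordinates have law $\mu_0(dx)\,du$, and its marginal on $S_n$ is $\mu_n$ by \eqref{split}.

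It remains to show that $P^*(\Omega)=1$. Let $E\in\sT_\sC$ be disjoint from $\Omega$. The section of $\Omega$ at $(x,u)$ is a product $\prod_nY_n$. For a.e.\ $x$ and all $u$, each $Y_n$ has outer measure one for $Q_n(x,u,\cdot)$, by Definition \ref{def}. The product of the trace probabilities on the $Y_n$ is mapped by inclusion to $\bigotimes_nQ_n(x,u,\cdot)$. Therefore the section of $E$, which misses $\prod_nY_n$, is null. Thus $P(E)=0$. The coordinates on $\Omega$, under the trace of $P$, have the required properties.
\end{proof}

The next lemma uses the duality theorem of Ramachandran and R\"uschendorf \cite{RR}, which extends that of Kellerer \cite{Ke}. It states that if one of two probabilities $P_1,P_2$ is perfect and $c$ is bounded and product measurable, then
\begin{equation}\label{dual}
\sup_\gamma\int c\,d\gamma=\inf\Big\{\int u\,dP_1+\int v\,dP_2\Big\}.
\end{equation}
Here $\gamma$ ranges over the probabilities with marginals $P_1,P_2$, and $u,v$ range over the integrable functions with $u(x)+v(y)\ge c(x,y)$ everywhere.

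\begin{lemma}\label{lem2}
Assume {\rm(P)}, or assume {\rm(B)} with $S_0$ separable. If \eqref{Hall} holds, then there is an $(n,r,p)$-transport with $p\le q$ and $\int(q-p)\,d\mu_0\le2\eta$.
\end{lemma}

\begin{proof}
Under (P), put $(Y,\lambda)=(S_n,\mu_n)$ and $\Gamma=\{(x,y):\varrho(x,\varphi_n(y))<r\}$. In the separable case, let $Y$ be the completion of $S_0$, let $\lambda$ be the law of $\varphi_n$ in $Y$, and put $\Gamma=\{(x,y)\in S_0\times Y:\varrho(x,y)<r\}$. In both cases $\lambda$ is perfect and $\Gamma$ is product measurable. Also, a measurable subset of $Y$ that contains the sections $\Gamma_x$ for all $x\in A$ has $\lambda$-measure at least $\nu_n(A^r)$.

Let $\alpha=q\mu_0$. Make it a probability by placing the missing mass at a new point, and apply \eqref{dual} to this probability, $\lambda$ and $c=1_\Gamma$. Let $u,v$ be admissible. Since $u(x)+v(y)\ge0$, we may transfer a constant and assume $u,v\ge0$. For $0<t<1$, the set $\{v\ge1-t\}$ contains $\Gamma_x$ whenever $u(x)\le t$. So \eqref{Hall} gives
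$$
\lambda(v\ge1-t)\ge\alpha(S_0)-\alpha(u>t)-\eta.
$$
Integration over $t$ yields $\int u\,d\alpha+\int v\,d\lambda\ge\alpha(S_0)-\eta$. Take a joint law within $\eta$ of the supremum in \eqref{dual} and restrict it to $\Gamma$. We obtain a measure $\gamma$ carried by $\Gamma$, of mass at least $\alpha(S_0)-2\eta$. Its first marginal is $p\mu_0$ with $0\le p\le q$, and its second marginal is at most $\lambda$.

Assume (P). Let $k_C$ be a density of $\gamma(\cdot\times C)$ with respect to $\mu_0$. Then (a) of Definition \ref{def} holds. For (b), we may enlarge $\sC$ so that $\Gamma\in\sA_0\otimes\sC$. Let $\xi:S_n\to\R$ generate $\sC$, and let $Z\subset\xi(S_n)$ be a Borel set of full $\mu_n\xi^{-1}$-measure. Disintegrate the image of $\gamma$ on $S_0\times\R$ as $\mu_0(dx)L(x,dz)$, with every $L(x,\cdot)$ carried by $Z$. Since $\xi^{-1}E$ determines $E\cap Z$, the formula $K(x,\xi^{-1}E)=L(x,E)$ defines a kernel. It disintegrates $\gamma$ on $\sA_0\otimes\sC$. Hence $K(x,S_n\setminus\Gamma_x)=0$ for a.e.\ $x$, which proves (b).

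In the separable case $\Gamma$ is open, so it is a countable disjoint union of measurable rectangles. On each rectangle of positive mass, replace $\gamma$ by the product of its two marginals divided by that mass. The resulting measure has the same marginals as $\gamma$. It also has a density $h$ with respect to $\mu_0\otimes\lambda$, and we may take $h=0$ off $\Gamma$. Put
$$
k_C(x)=K(x,C)=\int_Ch(x,\varphi_n(y))\,\mu_n(dy),\qquad C\in\sA_n,
$$
setting $K(x,\cdot)=0$ on the null set where its mass is infinite. We have $\int h(x,\cdot)\,d\lambda=p(x)$ for $\mu_0$-a.e.\ $x$, and $\int h(\cdot,z)\,d\mu_0\le1$ for $\lambda$-a.e.\ $z$. This gives (a), and (b) holds because $h$ vanishes off $\Gamma$.
\end{proof}

Under (B) alone the metric need not be product measurable, and we argue differently. The first step is the construction behind Stone's paracompactness theorem \cite{Sto}.

\begin{lemma}\label{lem3}
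Assume {\rm(B)} and let $\ep>0$. There are $\delta\in(0,\ep]$ and sets $F_i$, $i\in I$, of diameter at most $\ep$ and at mutual distances at least $2\delta$, such that $F_J=\bigcup_{i\in J}F_i$ is closed for every $J\subset I$ and $\mu_0(F_I)>1-\ep$.
\end{lemma}

\begin{proof}
Well-order the open balls of radius $\ep/2$ as $(V_i)_{i\in I}$, and put
$$
F_i=\{x:\varrho(x,S_0\setminus V_i)\ge2\delta\}\setminus\bigcup_{j<i}V_j.
$$
This is a closed subset of $V_i$. If $j<i$, then $F_i$ misses $V_j$, so it lies at distance at least $2\delta$ from $F_j$. Hence every $F_J$ is closed. If $V_i$ is the first ball containing $x$, then $x\in F_i$ for small $\delta$. So $F_I$ increases to $S_0$ as $\delta\downarrow0$, and any small $\delta$ will do.
\end{proof}

\begin{lemma}\label{lem4}
Let $(Y,\sA,\mu)$ be a finite measure space. Let $\pi:Y\to I$ satisfy $\pi^{-1}J\in\sA$ for all $J\subset I$, and put $\beta=\mu\pi^{-1}$. For every countably generated $\sC\subset\sA$ there are measures $\kappa(i,\cdot)$ on $\sC$, of mass at most one, such that
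$$
\mu(C\cap\pi^{-1}J)=\int_J\kappa(i,C)\,\beta(di)\qquad(C\in\sC,\ J\subset I),
$$
and $\kappa(i,C)=0$ whenever $C\cap\pi^{-1}\{i\}=\emptyset$.
\end{lemma}

\begin{proof}
We may assume $\mu(Y)=1$. Let $\xi:Y\to\R$ generate $\sC$, and let $L(i,\cdot)$ be a regular conditional distribution of $\xi$ given $\pi=i$. Put $Z_i=\xi(\pi^{-1}\{i\})$, and let $\ell(i)$ be the outer measure of $Z_i$ for $L(i,\cdot)$. Note that every function on $I$ is measurable.

Given $\eta>0$, choose open sets $O_i\supset Z_i$ with $L(i,O_i)\le\ell(i)+\eta$. With $V$ running over the open intervals with rational endpoints,
$$
\{(i,z):z\in O_i\}=\bigcup_V\{i:V\subset O_i\}\times V.
$$
So this set is product measurable. It contains $(\pi(y),\xi(y))$ for every $y$, and hence
$$
1=\int L(i,O_i)\,\beta(di)\le\int\ell\,d\beta+\eta.
$$
Thus $\ell=1$ $\beta$-a.e.

If $\ell(i)=1$, put $\kappa(i,\xi^{-1}E)=L(i,E)$ for Borel $E$. This is a well-defined measure, because $\xi^{-1}E$ determines $E\cap Z_i$. It vanishes when $\xi^{-1}E$ misses $\pi^{-1}\{i\}$, because then $E$ misses $Z_i$. For the remaining $i$ put $\kappa(i,\cdot)=0$.
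\end{proof}

\begin{lemma}\label{lem5}
Assume {\rm(B)} or {\rm(P)}, and let $\ep>0$. There are $\delta\in(0,\ep]$ and $F\in\sA_0$ with $\mu_0(F)>1-\ep$ such that the following holds for all $n\ge1$ and $\eta>0$. If $q$ vanishes off $F$ and satisfies \eqref{Hall} with $r=\delta$, then there is an $(n,2\ep,p)$-transport with $p\le q$ and $\int(q-p)\,d\mu_0\le2\eta$.
\end{lemma}

\begin{proof}
Under (P), take $\delta=\ep$ and $F=S_0$, and use Lemma \ref{lem2}. Under (B), take $\delta$ and $F=F_I$ from Lemma \ref{lem3}. For $x\in F_i$ write $i(x)=i$. The open sets $F_i^\delta$ are disjoint. So on $Y=\varphi_n^{-1}(F^\delta)$ we may define $\pi(y)=i$ when $\varphi_n(y)\in F_i^\delta$. Every $\pi^{-1}J=\varphi_n^{-1}(F_J^\delta)$ is measurable. Thus
$$
\alpha(J)=\int_{F_J}q\,d\mu_0,\qquad\beta(J)=\mu_n(\pi^{-1}J)
$$
are measures on all subsets of $I$, and $\alpha(J)\le\beta(J)+\eta$ by \eqref{Hall}.

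By the Hahn decomposition, $\alpha\wedge\beta$ has mass at least $\alpha(I)-\eta$. Write $\alpha\wedge\beta=s\alpha$ with $s:I\to[0,1]$. Put $p(x)=s(i(x))q(x)$ on $F$ and $p=0$ elsewhere. Then $\int(q-p)\,d\mu_0\le\eta$, and the image of $p\mu_0$ under $i(\cdot)$ is at most $\beta$.

For $C\in\sA_n$, let $c_C$ be a density of $J\mapsto\mu_n(C\cap\pi^{-1}J)$ with respect to $\beta$, with $c_{S_n}=1$. Put $k_C(x)=p(x)c_C(i(x))$ on $F$ and $k_C=0$ elsewhere. Then
$$
\int k_C\,d\mu_0\le\int c_C\,d\beta\le\mu_n(C),
$$
which gives (a) of Definition \ref{def}.

For (b), apply Lemma \ref{lem4} to the trace of $\sC$ on $Y$. Put $K(x,C)=p(x)\kappa(i(x),C\cap Y)$ on $F$, and $K=0$ elsewhere. The preimage under $i(\cdot)$ of a $\beta$-null set is $p\mu_0$-null, so $K(\cdot,C)=k_C$ $\mu_0$-a.e. Finally, $x\in F_i$ and $\pi(y)=i$ imply $\varrho(x,\varphi_n(y))<\ep+\delta\le2\ep$. The last assertion of Lemma \ref{lem4} therefore completes the proof of (b).
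\end{proof}

\section{Applications}

The first application is in the setting of \cite{BH}. It turns a rate of weak convergence into an almost sure rate. The errors need not be summable, so they may be of order $n^{-1/2}$, as in the central limit theorem.

\begin{example}[Almost sure rates]
Assume (B) with $S_0$ separable. Let $t_n\in(0,1)$ tend to zero and satisfy
\begin{equation}\label{Prok}
\mu_0(A)\le\nu_n(A^{t_n})+t_n\qquad(A\in\sA_0).
\end{equation}
This holds whenever $t_n$ exceeds the Prokhorov distance between $\nu_n$ and $\mu_0$.
\begin{itemize}
\item[(a)] If $s_n>0$ and $t_n/\mu_0(\{x\}^{s_n})\to0$ for $\mu_0$-a.e.\ $x$, then in some coupling a.s.\ $D_n<s_n+t_n$ for all large $n$.
\item[(b)] If $S_0=\R^k$ and $\omega_n\to\infty$, then for every limit law $\mu_0$ there is a coupling in which a.s.\ $D_n<\omega_nt_n^{1/k}$ for all large $n$.
\item[(c)] If $\sum t_n=\infty$, the exponent in (b) is optimal. There are laws on $\R^k$ satisfying \eqref{Prok} for which every coupling has a.s.\ $D_n\ge t_n^{1/k}/4$ infinitely often.
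\end{itemize}
\end{example}

\begin{proof}
(a) By Egorov's theorem there are $m$ and $B$ with $\mu_0(B)>1-\ep$ such that $t_n\le\ep\mu_0(\{x\}^{s_n})$ for $x\in B$ and $n\ge m$. For nonempty $A\subset B$ and $n\ge m$,
$$
\nu_n(A^{s_n+t_n})\ge\mu_0(A^{s_n})-t_n\ge(1-\ep)\mu_0(A^{s_n})\ge(1-\ep)\mu_0(A).
$$
Now apply Theorem \ref{th1}(ii).

(b) Besicovitch's theorem, applied to the derivative of Lebesgue measure with respect to $\mu_0$, gives $\liminf_{s\to0}s^{-k}\mu_0(\{x\}^s)>0$ for $\mu_0$-a.e.\ $x$. Decreasing $\omega_n$ if necessary, we may assume that $s_n=\omega_nt_n^{1/k}/2$ tends to zero. Then (a) applies, and $t_n\le s_n$ for large $n$.

(c) Let $\mu_0$ be uniform on $[0,1]^k$. There are points $z_n$ such that $\mu_0$-a.e.\ $x$ satisfies $|x-z_n|_\infty\le t_n^{1/k}/4$ infinitely often. Indeed, independent uniform points have this property a.s., by the second Borel--Cantelli lemma and Fubini's theorem. Let $\nu_n$ be $\mu_0$ conditioned to avoid the cube with centre $z_n$ and side $t_n^{1/k}$. Then \eqref{Prok} holds, and $D_n\ge t_n^{1/k}/4$ a.s.\ on $\{|X_0-z_n|_\infty\le t_n^{1/k}/4\}$.
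\end{proof}

A related volume argument gives the $L^\infty$ transport estimate of \cite{BJR}, where the density is assumed to be bounded below.

\begin{example}[One coordinate eventually exact]
Let $T$ and $(Z,d)$ be Polish spaces. Give $S_0=T\times Z$ its product $\sigma$-field and the metric $1_{\{t\ne t'\}}+d(z,z')$, and let $\mu_1,\mu_2,\dots$ be perfect. Write $\mu_0(dt,dz)=\alpha(dt)M(t,dz)$, with $M$ a probability kernel. Let $f_n(\cdot,G)$ be the density of the $\alpha$-absolutely continuous part of $\nu_n(\cdot\times G)$. Then a strong representation exists if and only if, for every open $G\subset Z$,
\begin{equation}\label{mixed}
\liminf_nf_n(t,G)\ge M(t,G)\qquad\text{for $\alpha$-a.e. }t.
\end{equation}
When $Z$ is a point, this is the density criterion of \cite{Th,Se}. The case in which all the $T$-marginals coincide corresponds to \cite{PR}.
\end{example}

\begin{proof}
In a strong representation write $\varphi_n(X_n)=(\tau_n,\zeta_n)$ and $X_0=(\tau_0,\zeta_0)$. We have $P(\tau_0\in\cdot,\,\tau_n=\tau_0,\,\zeta_n\in G)\le\nu_n(\cdot\times G)$. Hence $P(\tau_n=\tau_0,\,\zeta_n\in G\mid\tau_0)\le f_n(\tau_0,G)$ a.s. The conditional Fatou lemma gives \eqref{mixed}.

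Conversely, fix $r,\ep>0$. Choose open sets $V_1,\dots,V_l\subset Z$ of diameter less than $r$ whose union $V$ satisfies $\mu_0(T\times V)>1-\ep/2$. Put $V_J=\bigcup_{j\in J}V_j$. By \eqref{mixed} there are $m$ and $T'$ with $\alpha(T')>1-\ep/2$ such that $f_n(t,V_J)\ge(1-\ep)M(t,V_J)$ for all $t\in T'$, $n\ge m$ and $J$.

Let $A\subset T'\times V$ be measurable. For nonempty $J$, let $T_J$ be the set of $t$ for which $\{j:M(t,A_t\cap V_j)>0\}=J$. The $T_J$ are disjoint measurable subsets of $T'$, and $T_J\times V_J\subset A^r$. So for $n\ge m$,
$$
\nu_n(A^r)\ge(1-\ep)\sum_J\int_{T_J}M(t,V_J)\,\alpha(dt)\ge(1-\ep)\mu_0(A).
$$
Theorem \ref{th1}(i) applies.
\end{proof}

The last example concerns the uniform distance. Its counterpart for convergence in probability is a theorem of Skorokhod; see \cite[Chapter 15]{Ka}.

\begin{example}[L\'evy processes]
Let $Y_n$, $n\ge0$, be real L\'evy processes on $[0,1]$ such that $Y_n(1)\to Y_0(1)$ in distribution. Then they have copies on one probability space with $\sup_{t\le1}|Y_n(t)-Y_0(t)|\to0$ a.s.
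\end{example}

\begin{proof}
Take $S_n=D[0,1]$ with the Borel $\sigma$-field of the Skorokhod topology, and let $\varrho$ be the uniform distance. Then (P) holds. The hypothesis implies that $Y_n\to Y_0$ in distribution in the Skorokhod topology.

Given $r>0$, choose $\eta\in(0,r)$ such that the L\'evy measure of $Y_0$ does not charge $\pm\eta$. Let $J_n\in\bigsqcup_{j\ge0}\R^j$ list, in order of occurrence, the jump sizes of $Y_n$ of modulus greater than $\eta$. Let $Z_n$ be the path with these jumps removed. By the continuous mapping theorem, $(Z_n,J_n)\to(Z_0,J_0)$ in distribution in a Polish space. So we may realize this convergence almost surely.

Given $(Z_n,J_n)$, the times of the removed jumps are uniform order statistics. Construct them, for every $n$, by ordering an initial segment of one independent sequence of uniform variables. For large $n$ the lists $J_n$ and $J_0$ have the same length, so these times agree. All jumps of $Z_0$ have modulus at most $\eta$, so convergence in the Skorokhod topology gives $\limsup_n\varrho(Z_n,Z_0)\le\eta$. Hence a.s.\ $D_n<r$ for all large $n$.

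This coupling depends on $r$, but by Theorem \ref{th1}(ii) it proves $\cR(r)$. Theorem \ref{th1}(i) then supplies one coupling with $D_n\to0$ a.s.
\end{proof}

\end{document}
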